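\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\title{\Large\textbf{Closed forms for SVD shape densities:\\ an exponential lower bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
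\begin{document}
\maketitle

\begin{abstract}
Noncentral shape densities are given by infinite series of zonal polynomials. This work studies how far these series can be simplified for the Gaussian model and the Kotz type I models with a positive integer index $T$. Let the mean have rank $r\ge1$ in $K$ dimensions, and regard the reflection shape density, at almost any fixed shape, as a function of the precision. Every finite formula for it built from algebraic operations, indefinite integrals and solutions of linear differential equations needs an equation of order at least $2^{r-1}$, or $2^{r-2}$ when $r$ and $K$ are both even. Order $2^{r}$ suffices. The density is Liouvillian exactly when $r=1$, or $r=2$ and $K$ is even. For $K=r=3$ the least order is exactly five. In contrast, certain Student models in three dimensions have algebraic shape densities.
\end{abstract}

\section{Introduction}

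The shape density of an isotropic Gaussian configuration in the plane is a finite combination of exponentials and polynomials (\citet{MD89}). In general dimension \citet{GM93} expressed it as a series of zonal polynomials. \citet{DC10} obtained such series via the SVD for elliptical models. They fitted the Gaussian model and the Kotz models with $T=2$ and $T=3$ to planar data, evaluating the series by an adaptation of the algorithms of \citet{KE06}.

The most direct improvement of those results would be to sum the series in terms of known functions. Related series can sometimes be summed. \citet{M75} reduced several hypergeometric functions of a $2\times2$ matrix, and \citet{BCD} wrote the exponential integral over the orthogonal group as a Pfaffian of Bessel functions when the eigenvalues have even multiplicities. Differential systems for that integral are studied in \citet[Section 7.5]{M82}, \citet{Sei13} and \citet{ALSS}. However, even a large irreducible system does not exclude a closed form: powers of a Bessel function satisfy irreducible equations of arbitrarily large order. We know of no earlier result that excludes a closed form for a shape density.

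This work gives such a result for the Gaussian model and the Kotz models with positive integer $T$. Fix a shape outside a null set, and let the precision vary. We ask for the least $d$ such that the density can be written with algebraic operations, indefinite integrals and solutions of linear differential equations of order at most $d$. If the mean has rank $r\geq 1$ in $K$ dimensions, then $2^{r-1}\le d\le2^r$, with the lower bound replaced by $2^{r-2}$ when $r$ and $K$ are both even. For a mean of full rank in three dimensions $d=5$. Thus, in this case, no finite combination of elementary, error, Bessel, Laguerre, Kummer or Gauss functions, or of their indefinite integrals, equals the density.

The measure $d$, and the Galois criterion used to bound it, go back to \citet{Si85}; see also \citet{Ng09}. The use of a torus with distinct weight differences to force a large Galois group follows Gabber and \citet{Ka90}. \citet{FJ21} used Galois groups and Laplace transforms to show that a certain $E$-function is not a polynomial in hypergeometric ones. The main task here is to show that exponentially many exponents of the shape density belong to a single irreducible equation. This is done by combining a symmetry argument with Morse theory on the Stiefel manifold.

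Section \ref{s:main} sets up the density and derives a differential system for it. Section \ref{s:exp} studies its exponents, and Section \ref{s:low} proves the lower bound. Densities excluding reflection are treated in Section \ref{s:nr}. Section \ref{s:part} gives the consequences for particular models and the exact answer in three dimensions.

\section{Main principle and SVD shape density}\label{s:main}

Let $\mathbf X$ be an elliptical matrix of $N$ landmarks in $K$ dimensions, with column scatter $\boldsymbol\Theta$, and let $\mathbf L$ be a sub-Helmert matrix. Following \citet{DC10}, put $\mathbf Y=\mathbf L\mathbf X\boldsymbol\Theta^{-1/2}$. With $M=(N-1)K$, its density is
$$
z^{M/2}|\bS|^{-K/2}\,h\big[z\tr(\mathbf Y-\bmu)'\bS^{-1}(\mathbf Y-\bmu)\big].
$$
Here $\bS$ is any fixed positive definite matrix, $z=\sigma^{-2}$ is the precision, and $\bmu$ has rank $r\ge1$.

The reflection shape is the class of $\bW=\mathbf Y/\|\mathbf Y\|$ modulo right multiplication by $\mathcal O(K)$. Its density, relative to the image of surface measure on the unit sphere, is
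\begin{equation}\label{e:phi}
\varphi(\bW;z)=\frac{z^{M/2}}{|\bS|^{K/2}}\int_0^\infty\rho^{M-1}\,
\E\,h\big[z(\rho^2q+\omega-2\rho\tr\bmu'\bS^{-1}\bW\bH)\big]\,d\rho ,
\end{equation}
where $q=\tr\bW'\bS^{-1}\bW$, $\omega=\tr\bmu'\bS^{-1}\bmu$, and $\bH$ is uniform on $\mathcal O(K)$. Passing to SVD coordinates multiplies $\varphi$ by a factor that does not depend on $z$.

Let $a_1\ge\dots\ge a_r$ be the $r$ largest singular values of $\bmu'\bS^{-1}\bW/\sqrt{2q}$, and put $\xi=\sum_{i\le r}a_iH_{ii}$. For the Gaussian generator, termwise integration gives
\begin{equation}\label{e:gauss}
\varphi(\bW;z)=c_0\,e^{-\omega z/2}F(z),\qquad
c_0=\frac{\Gamma(\alpha)}{2\pi^{\alpha}|\bS|^{K/2}q^{\alpha}},\qquad \alpha=\frac M2,
\end{equation}
where
\begin{equation}\label{e:F}
F(z)=\sum_{t\ge0}\frac{(\alpha)_t\,\E\xi^{2t}}{(\frac12)_t\,t!}\,z^t
=\sum_{t\ge0}\frac{(\alpha)_tz^t}{t!}\sum_{\kappa\vdash t}
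\frac{C_\kappa(\diag(a_1^2,\dots,a_r^2))}{(\frac12K)_\kappa}.
\end{equation}
The second equality is the formula of \citet{J64}. The series printed in \citet[Corollary 6.1]{DC10} has another constant and another value of $\alpha$. This does not affect Theorem \ref{t:main}, which holds for every positive rational $\alpha$.

We now make the meaning of a closed form precise. Let $d\ge1$. A function $u$ is \emph{$d$-solvable} if, on some disc, it belongs to the last member of a finite chain
$$
\C(z)=k_0\subset k_1\subset\dots\subset k_s
$$
of differential fields of meromorphic functions, where $k_{i+1}$ is generated over $k_i$ by one of the following:
\begin{enumerate}
\item an element algebraic over $k_i$;
\item a primitive of an element of $k_i$;
\item a solution of a homogeneous linear differential equation of order at most $d$ with coefficients in $k_i$.
\end{enumerate}
Write $d(u)$ for the least such $d$. The functions with $d(u)=1$ are the \emph{Liouvillian} functions; they include all elementary functions.

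By variation of constants, inhomogeneous equations of order at most $d$ may also be used. So may the substitution of a function already constructed into any special function that satisfies a linear equation of order at most $d$ over $\C(z)$. Infinite series and definite integrals with a parameter, such as (\ref{e:F}) and (\ref{e:phi}), are not among the operations.

Put $\theta=z\,d/dz$. The \emph{Kotz model of index $T$} has $h(y)\propto y^{T-1}e^{-y/2}$, and $T=1$ is the Gaussian model. Any other rate in the exponential is absorbed by $z$.

\begin{lem}\label{l:red}
For every positive integer $T$, the Kotz model has $d(\varphi(\bW;\cdot))=d(F)$. For almost every $\bW$ we have $a_1>\dots>a_r>0$, and the ratios $a_2/a_1,\dots,a_r/a_1$ are algebraically independent over $\Q$.
\end{lem}
\begin{proof}
Let $\varphi_T$ denote the density of index $T$. Differentiation of (\ref{e:phi}) gives
$$
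\varphi_T\propto z^{\alpha}\,\theta(\theta-1)\cdots(\theta-T+2)\,(z^{-\alpha}\varphi_1).
$$
Thus $\varphi_T$ is obtained from $\varphi_1$ by derivatives, and $\varphi_1$ from $\varphi_T$ by primitives, together with Liouvillian factors. The first claim follows from (\ref{e:gauss}).

The linear map $\bW\mapsto\bmu'\bS^{-1}\bW$ is onto a space isometric to the $r\times K$ matrices. If $\bW$ is a standard Gaussian matrix, the nonzero singular values of its image therefore have a joint density, and so do their ratios. The exceptional ratios lie in countably many algebraic hypersurfaces.
\end{proof}

For $\eps\in\{\pm1\}^r$ put $w_\eps=(\eps\cdot a)^2$, so that $w_\eps=w_{-\eps}$. The next lemma gives the system for $F$. For rotations in three dimensions, the recurrence (\ref{e:rec}) in its proof corresponds to the system of \citet[Corollary 1]{Sei13}.

\begin{lem}\label{l:sys}
The function $F$ is a component of a solution of
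\begin{equation}\label{e:sys}
\theta\bF=(z\mathbf P+\mathbf Q)\bF,
\end{equation}
where $\mathbf P$ and $\mathbf Q$ are constant $2^r\times2^r$ matrices. The characteristic polynomial of $\mathbf P$ is $y^{2^{r-1}}\prod_{\eps/\pm}(y-w_\eps)$. If no $w_\eps$ vanishes, $\mathbf P$ is diagonalizable.
\end{lem}
\begin{proof}
For $S\subset\{1,\dots,r\}$ let $m_S$ be the principal minor of $\bH$ indexed by $S$, with $m_\emptyset=1$. Put $b_S=|S|(K-|S|)$.

Let $D_{kl}$ be the infinitesimal rotation that sends row $k$ to row $l$, row $l$ to minus row $k$, and the other rows to zero. It is skew-adjoint for Haar measure. We have $D_{kl}m_S=0$ unless exactly one of $k,l$ lies in $S$, and in that case $D_{kl}^2m_S=-m_S$. Hence $\sum_{k<l}D_{kl}^2m_S=-b_Sm_S$.

We claim that
\begin{equation}\label{e:grad}
\sum_{k<l}D_{kl}m_S\,D_{kl}H_{ii}=m_{S\triangle\{i\}}-H_{ii}m_S .
\end{equation}
Write $m_S^{k\to l}$ for the minor with row $k$ replaced by row $l$. If $i\in S$, the left side is $\sum_{l\notin S}m_S^{i\to l}H_{li}$. The same sum over all $l$ equals $m_{S\setminus\{i\}}$, because the columns of $\bH$ are orthonormal, and the terms with $l\in S$ contribute $H_{ii}m_S$. If $i\notin S$, the left side is $-\sum_{k\in S}m_S^{k\to i}H_{ki}$, and (\ref{e:grad}) is the expansion of the bordered determinant $m_{S\cup\{i\}}$.

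Put $u_{S,n}=\E(m_S\xi^n)/n!$ and $u_{S,-1}=0$. Integration by parts and (\ref{e:grad}) give
\begin{equation}\label{e:rec}
(n+b_S)\,u_{S,n}=\sum_{i=1}^ra_i\,u_{S\triangle\{i\},\,n-1}.
\end{equation}
Define
$$
F_S=\sum_t4^t(\alpha)_t\,u_{S,2t}\,z^t\quad(|S|\text{ even}),\qquad
F_S=2\sum_t4^t(\alpha)_t\,u_{S,2t+1}\,z^t\quad(|S|\text{ odd}).
$$
Then $F_\emptyset=F$. Collect the even and odd components in vectors $\bF_0$ and $\bF_1$. Let $\bA$ have rows indexed by odd sets and columns by even sets, with entry $a_i$ when the symmetric difference is $\{i\}$, and zero otherwise. Equation (\ref{e:rec}) becomes
$$
(\theta+\bB_1)\bF_1=\bA\bF_0,\qquad(\theta+\bB_0)\bF_0=z(\theta+\alpha)\bA'\bF_1,
$$
where $\bB_0=\diag(b_S/2)$ and $\bB_1=\diag((1+b_S)/2)$. Substituting the first equation into the second gives (\ref{e:sys}), with
$$
\mathbf P=\begin{pmatrix}\bA'\bA&\bA'(\alpha\mathbf I-\bB_1)\\ \mathbf 0&\mathbf 0\end{pmatrix}.
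$$
The vectors $(\prod_{i\in S}\eps_i)_{|S|\text{ even}}$, with $\eps$ taken modulo sign, form an eigenbasis of $\bA'\bA$ with eigenvalues $w_\eps$. The assertions about $\mathbf P$ follow.
\end{proof}

\section{Exponents of the reflection shape density}\label{s:exp}

In this section and in the lemmas of the next one, $2\le r\le K$, $\alpha$ is a positive rational number, and $a_1>\dots>a_r>0$ are algebraically independent over $\Q$. Thus the $2^{r-1}$ numbers $w_\eps$ are distinct and positive.

We use the formal theory of linear equations at infinity (\citet[Chapter 3]{PS03}). Since $\mathbf P$ is diagonalizable, the formal solution space of (\ref{e:sys}) splits into summands of the form $e^{wz}$ times a regular singular part, where $w$ runs over the eigenvalues of $\mathbf P$. We call the nonzero values of $w$ the \emph{exponents}. Each has multiplicity one.

The differential module
$$
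\cN=\C(z)[\theta]\,F\subset\C((z))
$$
is a subquotient of the module of (\ref{e:sys}). For a subquotient $\cN'$ of $\cN$, let $e(\cN')\subset\{w_\eps\}$ be its set of exponents. Multiplicities of exponents add in exact sequences.

Let $\cR$ be the ring of polynomial operators in $z$ and $\theta$. The \emph{symbol} $s_L(z,\theta)$ of a nonzero $L\in\cR$ is its part of highest total degree, read as a commutative polynomial. Let $e(L)$ be the set of nonzero roots of $s_L(1,y)$. By the Newton polygon at infinity, if $L$ is the minimal operator of a generator of $\cN'$, then $e(L)=e(\cN')$.

For a power series $G=\sum g_tz^t$ define
$$
G^\flat(y)=\sum_{t\ge0}\frac{(\frac12)_t\,t!}{(\alpha)_t}\,g_t\,y^{-t-1}.
$$
For $G\in\cR F$ this converges when $|y|$ is large. By (\ref{e:F}),
\begin{equation}\label{e:st}
F^\flat(y)=\E\,(y-\xi^2)^{-1}.
\end{equation}

\begin{lem}\label{l:lap}
For every nonzero $L\in\cR$ there are differential operators $L^\flat$ and $Q_L$ in $y$, with polynomial coefficients, such that
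$$
L^\flat G^\flat=Q_L(LG)^\flat
$$
for every power series $G$. The nonzero roots of the leading coefficient of $L^\flat$ are the elements of $e(L)$.
\end{lem}
\begin{proof}
Let $\Lambda$ multiply the coefficient of $z^t$ by $(\frac12)_t/(\alpha)_t$. It commutes with $\theta$, and
$$
\prod_{l=1}^j(\theta+\alpha-l)\;\Lambda z^j=\prod_{l=1}^j(\theta+\tfrac12-l)\;z^j\Lambda .
$$
If $L$ has degree $k$ in $z$, it follows that $\prod_{l=1}^k(\theta+\alpha-l)\,\Lambda L=L'\Lambda$ for some $L'\in\cR$ with symbol $\theta^ks_L$.

The map $z^t/t!\mapsto y^{-t-1}$ turns $z$ into $-\partial_y$ and $\theta$ into $-\partial_y\circ y$. It therefore turns $L'$ into an operator with leading coefficient $\pm y^ks_L(1,y)$.
\end{proof}

\begin{lem}\label{l:blocks}
There is a subgroup $\mathcal B\subset\{\pm1\}^r$, containing $(-1,\dots,-1)$ and invariant under permutations of coordinates, with the following property. Call the sets $\{w_{\eps\delta}:\delta\in\mathcal B\}$ \emph{blocks}. Then every block equals $e(\cN')$ for some submodule $\cN'\subset\cN$, and the exponent set of every subquotient of $\cN$ is a union of blocks.
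\end{lem}
\begin{proof}
First, $e(\cN)$ is not empty. Otherwise Lemma \ref{l:lap}, applied to the minimal operator of $F$, would show that the Laurent series $F^\flat$ converges for all $y\ne0$. This contradicts (\ref{e:st}).

Each signed permutation of $a_1,\dots,a_r$ extends to a field automorphism of $\C$. Acting on coefficients, this automorphism fixes $F$, because each $\E\xi^{2t}$ is a symmetric polynomial in the $a_i^2$ with rational coefficients. It therefore permutes the submodules of $\cN$. The description of exponents by symbols shows that it carries their exponent sets along. Signed permutations act transitively on the $w_\eps$, so $e(\cN)$ consists of all of them.

Since multiplicities are at most one, any two submodules satisfy
$$
e(\cN_1\cap\cN_2)=e(\cN_1)\cap e(\cN_2).
$$
Hence the minimal nonempty exponent sets of submodules are disjoint. By transitivity they partition $\{w_\eps\}$. The exponent set of every submodule, and thus of every subquotient, is a union of these minimal sets.

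Let $\mathcal B$ be the stabilizer in $\{\pm1\}^r$ of the minimal set containing $(\sum a_i)^2$. Sign changes act transitively, so the minimal sets are the blocks in the statement. Permutations fix $(\sum a_i)^2$, so they preserve $\mathcal B$.
\end{proof}

To show that the blocks are large, we examine the singularities of the density $p$ of $\xi$. Say that $p$ is \emph{regular from the right} at $c$ if its restriction to some interval $(c,c+\delta)$ extends analytically to a neighbourhood of $c$.

\begin{lem}\label{l:reg}
Let $c=\eps\cdot a>0$. If $c^2$ is the largest element of its block, then $p$ is regular from the right at $c$.
\end{lem}
\begin{proof}
For each block $B$ choose a submodule $\cN_B$ with $e(\cN_B)=B$. The quotient $\cN/\sum_B\cN_B$ has no exponents. Applying the minimal operator of the class of $F$ in this quotient gives
$$
LF=\sum_BG_B,\qquad e(L)=\emptyset,\qquad G_B\in\cN_B .
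$$
After multiplication by a polynomial we may assume that $L\in\cR$ and $G_B\in\cR F$.

By Lemma \ref{l:lap}, $G_B^\flat$ satisfies a linear equation whose finite singular points lie in $B\cup\{0\}$. It continues analytically through the upper and lower half-planes, so it has a jump across the real interval $(c^2,c^2+\delta)$, for small $\delta$.

For the block containing $c^2$ this jump is zero, since the Laurent series $G_B^\flat$ converges for $|y|>\max B=c^2$. For every other block, $c^2$ is an ordinary point, and the jump extends analytically across $c^2$.

Now $L^\flat F^\flat=Q_L\sum_BG_B^\flat$, and $L^\flat$ has no nonzero finite singular point. Thus the jump $J$ of $F^\flat$ satisfies a linear equation that is nonsingular at $c^2$ and has an analytic right side there. So $J$ extends across $c^2$. By (\ref{e:st}) and Stieltjes inversion, $J(y)=\pm2\pi i\,p(\sqrt y)/\sqrt y$.
\end{proof}

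\begin{lem}\label{l:morse}
Let $c=\eps\cdot a$ and $k=\sum_{j:\,\eps_j=-1}(K-j)$. If $k$ is odd, then $p$ is not regular from the right at $c$.
\end{lem}
\begin{proof}
Regard $\xi$ as a function of the first $r$ columns $\mathbf V$ of $\bH$. These range over a Stiefel manifold, of dimension $n$ say.

At a critical point, $\binom{\diag a}{\mathbf 0}=\mathbf V\mathbf S$ with $\mathbf S$ symmetric. Then $\mathbf S^2=\diag(a_j^2)$, so $\mathbf S$ is diagonal. The critical points are therefore $\mathbf V_\eps=\binom{\diag\eps}{\mathbf 0}$, and their values $\eps\cdot a$ are distinct.

Use coordinates $\mathbf V=\exp(\boldsymbol\Omega)\mathbf V_\eps$, where $\boldsymbol\Omega$ is skew-symmetric with zero lower right block. To second order,
$$
\xi=c-\frac12\sum_{j<l\le r}(\eps_ja_j+\eps_la_l)\,\Omega_{jl}^2
-\frac12\sum_{j\le r<l}\eps_ja_j\,\Omega_{jl}^2 .
$$
For $j<l$, the number $\eps_ja_j+\eps_la_l$ has the sign of $\eps_j$. So the Hessian is nondegenerate and has exactly $k$ positive eigenvalues.

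Suppose that $p$ agrees on $(c,c+\delta)$ with a function $p_0$ analytic near $c$. Take a smooth cutoff $\chi$, equal to one near $c$, whose support is small and contains no other critical value. Put
$$
\psi(\lambda)=\int e^{i\lambda(s-c)}\chi(s)\,\big(p(s)-p_0(s)\big)\,ds .
$$
The term with $p_0$ decays rapidly for real $\lambda$. Stationary phase on the Stiefel manifold gives, for some $C>0$,
$$
\psi(\lambda)\sim C|\lambda|^{-n/2}e^{\pm i\pi(2k-n)/4}\qquad(\lambda\to\pm\infty).
$$

The integrand is supported in $s\le c$, so $\psi$ is bounded and holomorphic in the lower half-plane. There $(1+i\lambda)^{n/2}\psi(\lambda)$ has polynomial growth, and it is bounded on the real axis. By the Phragm\'en--Lindel\"of principle it is bounded in the half-plane.

A bounded holomorphic function in a half-plane, continuous up to the boundary, cannot have different limits at the two ends of the boundary line (\citet[Section 5.6]{Ti39}). Here the limits are $Ce^{\pm i\pi k/2}$. Hence $k$ is even.
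\end{proof}

Define
$$
m(r,K)=\begin{cases}2^{r-2}&\text{if $r$ and $K$ are both even},\\2^{r-1}&\text{otherwise}.\end{cases}
$$

\begin{thm}\label{t:block}
Under the assumptions of this section, every block has at least $m(r,K)$ elements.
\end{thm}
\begin{proof}
Blocks have $|\mathcal B|/2$ elements. Let $\eps^{(j)}$ have $-1$ in position $j$ and $+1$ elsewhere. Its value of $k$ is $K-j$, and $\eps^{(j)}\cdot a>0$ for $j\ge2$. By Lemmas \ref{l:reg} and \ref{l:morse}, if $j\ge2$ and $K-j$ is odd, then $w_{\eps^{(j)}}$ is not the largest element of its block.

Suppose first that $K-r$ is odd. The number $w_{\eps^{(r)}}$ is the second largest of all the $w_\eps$, so it shares a block with the largest. Thus $\eps^{(r)}\in\mathcal B$. Permutation invariance gives $\mathcal B=\{\pm1\}^r$.

Now suppose that $K-r$ is even. If $r=2$ there is nothing to prove. If $r\ge3$, the choice $j=r-1$ shows that blocks are not singletons. So $\mathcal B$ contains a nonconstant vector. Multiplying this vector by its image under a suitable transposition gives a vector with exactly two entries $-1$. Hence $\mathcal B$ contains all vectors with an even number of entries $-1$, and blocks have at least $2^{r-2}$ elements. If $r$ is odd, these vectors together with $(-1,\dots,-1)$ generate $\{\pm1\}^r$.
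\end{proof}

\section{Lower bound for closed forms}\label{s:low}

We use differential Galois theory as in \citet[Chapters 1 and 3]{PS03}. The irreducible factors of the minimal operator of $F$ correspond to the composition factors of $\cN$.

\begin{lem}\label{l:sl}
Let $L_1$ be an irreducible factor of the minimal operator of $F$, and suppose that it has at least one exponent. Let $V$ be its solution space. Then its Galois group $\mathcal G$ over $\C(z)$ contains $SL(V)$.
\end{lem}
\begin{proof}
We first show that a nonzero difference of two elements of $\{w_\eps\}\cup\{0\}$ determines the ordered pair. By algebraic independence we may treat the $a_j$ as variables. We have
$$
w_\eps-w_\delta=\big((\eps-\delta)\cdot a\big)\big((\eps+\delta)\cdot a\big).
$$
The coefficients of both factors lie in $\{0,\pm2\}$. By unique factorization, the product determines the factors up to order and a common sign. It therefore determines $\pm\eps$ and $\pm\delta$. The remaining differences $\pm w_\eps$ are distinguished from these by their nonzero coefficient of $a_1^2$.

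The formal decomposition is $V=\bigoplus_wV_w$, where $w$ runs over the exponents and possibly $0$, and $\dim V_w=1$ for $w\ne0$. The group $\mathcal G$ contains the exponential torus, whose weight spaces are the $V_w$. It also contains the formal monodromy $\gamma$, which preserves each $V_w$. Thus $\g=\Lie\mathcal G$ is spanned by weight vectors. By the preceding paragraph, an element of weight $w'-w\ne0$ maps $V_w$ into $V_{w'}$ and kills all other summands.

The only singular points of (\ref{e:sys}) are $0$ and $\infty$. The fixed field of the identity component $\mathcal G^\circ$ is therefore unramified elsewhere, so it has the form $\C(z^{1/l})$. Hence $\gamma$ generates $\mathcal G/\mathcal G^\circ$.

Fix an exponent $w$, take $0\ne v\in V_w$, and put $U=\C v+\g v$. For weight vectors $X,Y\in\g$,
$$
XYv=[X,Y]v+YXv .
$$
If $Xv\in V_w$, the right side lies in $U$. Otherwise $X$ kills every summand except $V_w$, so $XYv\in\C Xv\subset U$. Thus $U$ is stable under $\g$. It is also stable under $\gamma$, and hence under $\mathcal G$. Irreducibility gives $U=V$.

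It follows that $\g$ contains $\Hom(V_w,V_{w'})$ for every $w'\ne w$, including $w'=0$. The same argument on the dual space shows that it contains $\Hom(V_{w'},V_w)$. These subspaces generate $\mathfrak{sl}(V)$.
\end{proof}

The next lemma is a form of the criterion of \citet{Si85}. We include a proof.

\begin{lem}\label{l:tower}
If the minimal operator of $F$ has an irreducible factor of order $n$ whose Galois group contains $SL_n$, then $d(F)\ge n$.
\end{lem}
\begin{proof}
Let $E$ be the Picard--Vessiot field of the minimal operator, $V$ its solution space, and $\mathcal G$ its group. The group of the factor is a quotient of $\mathcal G$. By Levi's theorem, $\Lie\mathcal G$ contains a subalgebra $\mathfrak s\cong\mathfrak{sl}_n$.

Suppose that $F$ is $d$-solvable with $1\le d<n$. Shrink the disc, and at each step of the chain adjoin all conjugates or a full system of solutions. Then each $k_{i+1}/k_i$ is a Picard--Vessiot extension whose group has dimension at most $d^2$.

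Put $\mathcal G_i=\Gal(Ek_i/k_i)\subset\mathcal G$. Restriction maps $\Gal(Ek_{i+1}/k_i)$ onto $\mathcal G_i$, and maps its normal subgroup $\Gal(Ek_{i+1}/k_{i+1})$ onto $\mathcal G_{i+1}$. So $\mathcal G_{i+1}$ is normal in $\mathcal G_i$, and $\dim\mathcal G_i/\mathcal G_{i+1}\le d^2<n^2-1$.

Since $\mathfrak s$ is simple, induction shows that $\mathfrak s$ and all its conjugates lie in $\Lie\mathcal G_s$. This algebra kills $F$, because $F\in k_s$. Hence $\mathfrak s$ kills $gF$ for every $g\in\mathcal G$. By minimality of the operator, these functions span $V$. So $\mathfrak s=0$, a contradiction.
\end{proof}

\begin{thm}\label{t:main}
Let $2\le r\le K$ and let $\alpha$ be a positive rational number. Suppose that $a_1>\dots>a_r>0$ and that $a_2/a_1,\dots,a_r/a_1$ are algebraically independent over $\Q$. Then the minimal operator of the series (\ref{e:F}) has an irreducible factor of some order $n$ whose Galois group contains $SL_n$, and
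$$
m(r,K)\le n\le d(F)\le2^r .
$$
\end{thm}
\begin{proof}
Multiplying all the $a_j$ by a common constant only rescales $z$. We may therefore assume that the $a_j$ themselves are algebraically independent.

Some composition factor of $\cN$ has an exponent. By Lemma \ref{l:blocks} its exponent set contains a block, so its order is at least $m(r,K)$ by Theorem \ref{t:block}. Now apply Lemmas \ref{l:sl} and \ref{l:tower}. The upper bound follows from (\ref{e:sys}).
\end{proof}

The obstruction also appears when the precision is fixed and the shape varies. Take the Gaussian model with $\bS=\mathbf I$ and $N-1>r$. Write a generic $\bW$ as $\bW_1+\bW_2$, where the columns of $\bW_1$ lie in the column space of $\bmu$ and those of $\bW_2$ are orthogonal to it. Along the great circle
$$
\cos\tau\,\frac{\bW_1}{\|\bW_1\|}+\sin\tau\,\frac{\bW_2}{\|\bW_2\|},
$$
the density is a constant multiple of $F(z\cos^2\tau/\|\bW_1\|^2)$. Theorem \ref{t:main} thus applies to it as a function of $\cos^2\tau$.

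\section{Densities excluding reflection}\label{s:nr}

Let $\varphi^{NR}$ be the density of the shape excluding reflection. It is given by (\ref{e:phi}) with $\bH$ uniform on $\mathcal{SO}(K)$. For any reflection $\mathbf J$,
$$
2\varphi(\bW;z)=\varphi^{NR}(\bW;z)+\varphi^{NR}(\bW\mathbf J;z).
$$
If $r<K$, the two terms are equal, because $\bmu'\bS^{-1}\bW$ is unchanged by right multiplication by some reflection. In that case all our results hold for $\varphi^{NR}$. If $r=K$, every lower bound for $d(\varphi(\bW;\cdot))$ holds for at least one of the two terms.

\section{Some particular models}\label{s:part}

\begin{cor}\label{c:main}
Consider the Gaussian model, or a Kotz model with positive integer $T$, with a mean of rank $r\ge1$. For almost every shape $\bW$,
$$
m(r,K)\le d(\varphi(\bW;\cdot))\le2^r ,
$$
and $\varphi(\bW;\cdot)$ is Liouvillian if and only if $r=1$, or $r=2$ and $K$ is even.
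\end{cor}
\begin{proof}
For $r\ge2$ the bounds follow from Lemma \ref{l:red} and Theorem \ref{t:main}. We have $m(r,K)\ge2$ outside the two listed cases. It remains to show that $F$ is Liouvillian in these cases, which are classical in substance.

If $r=1$, then $F={}_1F_1(\alpha;K/2;a_1^2z)$. When $\alpha-K/2=(N-2)K/2$ is an integer, Kummer's transformation writes $F$ as an exponential times a polynomial. Otherwise $\alpha$ is an integer. Then $F$ is obtained by applying a polynomial in $\theta$ to $u={}_1F_1(1;K/2;a_1^2z)$, and $(\theta+K/2-1-a_1^2z)u=K/2-1$.

If $r=2$, we use the formula of \citet{M75},
$$
{}_0F_1(b;\diag(x_1,x_2))=\sum_{k\ge0}\frac{(x_1x_2)^k}{k!\,(b-\frac12)_k\,(b)_{2k}}\;{}_0F_1(b+2k;x_1+x_2).
$$
Let $\eta$ be a coordinate of a uniform point on $S^{K-2}$, so that $\E\eta^{2k}=(\frac12)_k/(\frac{K-1}2)_k$. Comparison of coefficients in (\ref{e:F}) gives
$$
F(z)=\E\;{}_1F_1\big(\alpha;K/2;z(a_1^2+a_2^2+2a_1a_2\eta)\big).
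$$
For even $K$ the integrand is an exponential times a polynomial. Moreover $\eta=\pm1$ if $K=2$, and $\eta$ has a polynomial density if $K\ge4$. So $F$ is elementary.
\end{proof}

\subsection{Example: landmarks in three dimensions}

For $K=3$ the value of $d$ can be found exactly.

\begin{thm}\label{t:three}
Let $K=3$, and consider the Gaussian model or a Kotz model with positive integer $T$. For almost every shape $\bW$,
$$
d(\varphi(\bW;\cdot))=\begin{cases}
1&\text{if }r=1,\\
2&\text{if $r=2$ and $N$ is even},\\
3&\text{if $r=2$ and $N$ is odd},\\
5&\text{if }r=3.
\end{cases}
$$
\end{thm}
\begin{proof}
The case $r=1$ is in Corollary \ref{c:main}. Put $a_j=0$ for $j>r$. Since $\mathcal O(3)=\pm\mathcal{SO}(3)$, the even moments of $\xi$ can be computed on $\mathcal{SO}(3)$. There the quaternion parametrization (\citet{Pr86}) gives $\xi=\sum_{j=1}^4c_jv_j^2$. Here $v$ is uniform on $S^3$, and $c_1,\dots,c_4$ are the numbers $\eps\cdot a$ with $\eps_1\eps_2\eps_3=1$.

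For small $u$, the angular Gaussian integral gives $\E(1-u\xi)^{-2}=\prod_j(1-uc_j)^{-1/2}$ on $\mathcal{SO}(3)$. Put $g_t=(2t+1)\E\xi^{2t}$ and take the even part. We obtain
\begin{equation}\label{e:alg}
G(y):=\sum_tg_ty^{-t-1}
=\frac12\prod_{j=1}^4(\sqrt y-c_j)^{-1/2}+\frac12\prod_{j=1}^4(\sqrt y+c_j)^{-1/2},
\end{equation}
while
\begin{equation}\label{e:F3}
F(z)=\sum_t\frac{(\alpha)_t}{(\frac32)_t\,t!}\,g_tz^t,\qquad\alpha=\frac{3(N-1)}2 .
\end{equation}

Let $\beta=1$ if $N$ is even and $\beta=3/2$ if $N$ is odd. In the first case $(\alpha)_t/(\frac32)_t$ is a polynomial in $t$, and in the second case $(\alpha)_t/t!$ is. So $F$ is obtained by applying a polynomial in $\theta$ to $z^{1-\beta}G_\beta$, where
$$
G_\beta(z)=\sum_t\frac{g_t\,z^{t+\beta-1}}{\Gamma(t+\beta)} .
$$
The map $y^{-s}\mapsto z^{s-1}/\Gamma(s)$ sends $y^{1-\beta}G$ to $G_\beta$, and turns $y$ into $\partial_z$ and $\partial_y$ into $-z$. Hence the module generated by $G_\beta$ over the Weyl algebra is a quotient of the Fourier transform of the module generated by $y^{1-\beta}G$.

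We use the following standard facts (\citet[Chapter 2]{Ka90}, \citet[Chapter V]{Ma91}). Suppose that an algebraic function has an irreducible monodromy representation. The module that it generates has one composition factor with this monodromy, the middle extension, and its other composition factors are supported at points. The Fourier transforms of the latter have rank one. The Fourier transform of the middle extension is simple, and its rank $n_0$ is the sum, over the finite singular points, of the codimensions of the local monodromy invariants.

If $r=3$, the two terms in (\ref{e:alg}) span a representation of dimension two. A loop about $c_j^2$ changes the sign of just one term. A loop about $0$ interchanges the two lines and has square equal to the identity. So the representation is irreducible, and each of the five local monodromies has eigenvalues $1$ and $-1$. This remains true after multiplication by $y^{-1/2}$. Thus $n_0=5$ for both values of $\beta$.

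If $r=2$, then
$$
G(y)=\big(y-(a_1+a_2)^2\big)^{-1/2}\big(y-(a_1-a_2)^2\big)^{-1/2}.
$$
So $n_0=2$ for $\beta=1$, and $n_0=3$ for $\beta=3/2$.

In every case, each irreducible factor of the minimal operator of $F$ has order $1$ or $n_0$. Solving these factors successively gives $d(F)\le n_0$. The factor provided by Theorem \ref{t:main} has order at least two, hence order $n_0$. Therefore $d(F)\ge n_0$.
\end{proof}

The restriction on the generator cannot be dropped, as the following example shows.

\begin{cor}
Let $K=3$ and $h(y)\propto(1+y/\nu)^{-(M+\nu)/2}$, where $\nu\ge2$ is an integer and $N+\nu$ is even. For every mean and every shape, $\varphi(\bW;z)$ is an algebraic function of $z$, expressible by square roots.
\end{cor}
\begin{proof}
This Student model is the mixture of Gaussian models of precision $zv$, where $v$ is a gamma variable with shape and rate $\nu/2$. Put $u=2z/(\nu+\omega z)$. By (\ref{e:gauss}) and (\ref{e:F3}), whose terms are nonnegative,
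$$
\varphi(\bW;z)=c_0\Big(1+\frac{\omega z}\nu\Big)^{-\nu/2}
\sum_t\frac{(\alpha)_t(\frac\nu2)_t}{(\frac32)_t\,t!}\,g_tu^t .
$$
One of $\alpha$ and $\nu/2$ is a positive integer, and the other is a half-integer at least $3/2$. The coefficient of $g_tu^t$ is therefore a polynomial $P(t)$. The sum equals $P(u\,d/du)\,[u^{-1}G(1/u)]$, with $G$ given by (\ref{e:alg}).
\end{proof}

We close with the limits of these results. They concern exact formulas, and give no lower bound on the cost of numerical approximation. Special shapes in the excluded null set may have simpler densities. For $K\ge4$, outside the Liouvillian cases, we have determined $d$ only within a factor of two, or a factor of four when $r$ and $K$ are both even.

\end{document}
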